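# CAN WEIGHTS REPLACE FORECASTS? THE ROUND COMPLEXITY OF NONNEGATIVE REWEIGHTING IN NONCONVEX FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Participation weights and server step scale can imitate part of the benefit of stale-update forecasting. We determine how far they can go in the worst case. Consider $N$ equally weighted clients with $L$-smooth losses, exact gradients, heterogeneity $\delta$, initial gap $D$, and independent reporting probabilities $p_1\le\dots\le p_N$. A forecast-free server steps along a nonnegative combination of the current round's updates. Put $M=\delta/(\epsilon\sqrt N)$. For $\epsilon\lesssim\min\{\delta,\sqrt{LD}\}$, the optimal number of rounds to reach gradient norm $\epsilon$ is

$$\frac{LD}{\epsilon^2}\,\max\{1,M\}\left(1+\frac1{p_1+\dots+p_k}\right),\qquad k=\lceil M^{-2}\rceil,$$

up to constant factors in the bound and in $\epsilon$. When $M>1$, the lower bound assumes mean participation at most $1/2$ and $M/p_1\le e^{N/8}$. It covers unbounded weights chosen with knowledge of the losses and all future reports, and it permits local steps with small drift. With known probabilities, two online rules attain the bound: a propensity floor placed at a quantile, and restarted age weighting. At high accuracy, reweighting therefore needs order $\epsilon^{-3}$ reports from the rarest client. After a warm-up, last-update reuse needs order $\epsilon^{-2}$ times the average reporting gap.

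## 1 INTRODUCTION

A federated server can respond to unequal participation by reweighting the updates it receives (Wang & Ji, 2024) or by filling in those it misses (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio & Neglia, 2024). The OPTICAST study (Anonymous, 2026) shows that these responses are hard to tell apart empirically. In a one-seed FEMNIST experiment, an oracle rescaling recovers most of the zero-forecast control's deficit against the participating mean. The study also proves that rescaling alone cannot repair incorrect relative weights.

This leaves a stronger control unexamined. Suppose an oracle chooses every reporter's weight and the aggregate scale, in every round. It can offset today's imbalance tomorrow, wait for useful cohorts, or take very long steps. One-round moment identities do not limit such a schedule. Neither does the study's convergence theorem, which is an upper bound and charges each departure from the true propensities as bias.

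We ask *how many rounds the best weighting and scale require when no forecast is used*. The answer measures how far that theorem can be improved at zero forecast. It also identifies a benefit of stored updates that no nonnegative weighting can reproduce.

The paper has three results. First, we prove a lower bound on one instance that holds simultaneously for all nonnegative weight sequences. Second, we match it with two online rules, so hindsight has no worst-case advantage beyond constants in the rounds and the accuracy. Third, we separate reweighting from last-update reuse, both in the accuracy exponent and in the dependence on rare clients. At high accuracy, these conclusions need the participation condition in Eq. (4).

## 2 A COMMON VIEW OF FORECAST-FREE AGGREGATION

**Problem setting.** Let $f=N^{-1}\sum_i f_i$, with $N\ge2$ and unrestricted dimension. An *instance* has $L$-smooth losses, satisfies $f(\theta^0)-\inf f\le D$, and obeys

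$$\frac1N\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\delta^2\quad\text{for all }\theta .$$

Client $i$ belongs to the reporting set $S_t$ with probability $p_i>0$, independently across clients and rounds. We order clients so that $p_1\le\dots\le p_N$. This is the setting of Theorem 1 in Anonymous (2026), with equal client weights and no gradient noise.

Each reporter takes $K$ gradient steps of size $\eta_c$ from $\theta^{t-1}$. Let $\bar g_i^t$ be the average of its $K$ local gradients, so that its model difference is $\eta_cK\bar g_i^t$. A *forecast-free trajectory* is any sequence

$$\theta^t=\theta^{t-1}-\sum_{i\in S_t}\rho_i^t\,\bar g_i^t,\qquad \rho_i^t\ge0. \tag{1}$$

The weights include the server learning rate. Eq. (1) covers inverse-propensity aggregation with true, estimated, or clipped propensities. It also covers FedAU, Hájek normalization without a forecast, the participating mean, and oracle rescaling.

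For target accuracy $\epsilon$, we allow any local configuration with

$$\eta_c(K-1)L\delta\le\epsilon . \tag{2}$$

This is automatic for $K=1$. It also holds whenever the drift term $420\eta_c^2K(K-1)L^2\delta^2$ in the OPTICAST bound is at most $\epsilon^2$.

**The complexity measure.** Write $M=\delta/(\epsilon\sqrt N)$ and define

$$
\begin{gathered}
k(\epsilon)=\min\Big\{N,\Big\lceil \frac{N\epsilon^2}{\delta^2}\Big\rceil\Big\},\qquad P(\epsilon)=\sum_{i\le k(\epsilon)}p_i,\\
\mathcal T(\epsilon)=\frac{LD}{\epsilon^2}\max\Big\{1,\frac{\delta}{\epsilon\sqrt N}\Big\}\Big(1+\frac1{P(\epsilon)}\Big).
\end{gathered}\tag{3}
$$

About $k(\epsilon)$ clients are needed to shift the population gradient by $\epsilon$. The quantity $P(\epsilon)$ is the reporting rate of the rarest group of that size. Throughout, $c$ and $C$ are positive universal constants, and $C_0=160^2$.

**Closest results.** At zero forecast, known propensities, and $K=1$, the OPTICAST theorem gives $O(LD\epsilon^{-2}(1+M^2/p_1))$ rounds. Table 1 compares this with our bounds.

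Weighting a report by its age is the "innovation echoing" of FedAWE (Xiang et al., 2024). With exact gradients, their bound already has exponent $\epsilon^{-3}$, but it contains a gossip-mixing factor and lacks the gain $N^{-1/2}$. The same exponent appears for random reshuffling (Mishchenko et al., 2020). Our upper-bound proof groups rounds into blocks, as in Koloskova et al. (2024).

Among lower bounds, Drori & Shamir (2020) and Arjevani et al. (2023) obtain $\epsilon^{-4}$ under independent gradient noise. The shuffling bounds of Safran & Shamir (2020) and Cha et al. (2023) use one component per step and a constant step size. Rodio & Neglia (2024) construct a chain that waits for the rarest client. Their bound also covers stale updates, so it does not separate caching from weighting. We borrow the coordinate-chain idea from this literature and from Carmon et al. (2020). We know of no earlier tight bound for the class in Eq. (1).

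Table 1: Rounds in units of $LD/\epsilon^2$, under the assumptions of the indicated results. Here $\bar\tau=N^{-1}\sum_i1/p_i$.

| Aggregation | Rounds | Result |
|---|---|---|
| True inverse propensities | $O(1+M^2/p_1)$ | Anonymous (2026) |
| Quantile floor, $M\le1$ | $O(1+1/P(\epsilon/4))$ | Theorem 2 |
| Restarted age weights, $M\ge1$ | $O(M/p_1)$ | Theorem 2 |
| Any nonnegative weights | $\Omega(\max\{1,M\}(1+1/P(C_0\epsilon)))$ | Theorem 1 |
| Last-update reuse, after warm-up | $O(\bar\tau)$ | Proposition 1 |

## 3 WHAT WEIGHTING AND SCALE CAN ACHIEVE

**Theorem 1 (Lower bound with hindsight).** *Let $\epsilon\le\delta$ and $LD\ge C\epsilon^2$. If $M>1$, assume also that*

$$\frac1N\sum_ip_i\le\frac12,\qquad \frac M{p_1}\le e^{N/8}. \tag{4}$$

*There is an instance, whose client losses differ only by linear terms, with the following property. If $T\le c\,\mathcal T(C_0\epsilon)$, then with probability at least $1/2$ over $S_1,\dots,S_T$, every trajectory satisfying Eqs. (1)–(2) has $\|\nabla f\|\ge2\epsilon$ on the convex hull of $\theta^0,\dots,\theta^T$.*

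The instance and the event are fixed before the weights are chosen. The weights may therefore depend on the losses and on the entire participation sequence.

Some restriction like Eq. (4) is necessary. A server that waits for full participation runs gradient descent in $O(LD\epsilon^{-2}/\prod_ip_i)$ expected rounds. This removes the factor $M$ when full participation is common enough, or when $\epsilon\to0$ with everything else fixed.

**Two online rules.** Both rules use $K=1$ and know the problem parameters, including the probabilities $p_i$. Both set their weights before the round.

*Quantile floor ($M\le1$).* Use $\rho_i^t=\eta/(Nq_i)$, where

$$q_i=\max\{p_i,\underline q\},\qquad \underline q=p_{k(\epsilon/4)},\qquad \eta=\frac1L\min\Big\{1,\frac{\underline q}{8M^2}\Big\}.$$

Output a uniformly chosen pre-round model.

*Restarted age weights ($M\ge1$).* Use blocks of $B=\lceil7M/p_1\rceil$ rounds, and set $\eta=1/(8LB)$. Accept a report from client $i$ with probability $p_1/p_i$, using an independent coin drawn in advance. An accepted report receives weight $\eta\tau/N$. Here $\tau$ is the time since that client's previous accepted report in the block, or since the block began if there is none. Output a uniformly chosen block-start model.

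**Theorem 2 (Matching upper bound).** *Let $\epsilon\le\delta$ and $LD\ge\epsilon^2$. On every instance and for all positive probabilities $p_i$, the applicable rule returns $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ within $C\,\mathcal T(\epsilon/4)$ rounds.*

For $M\le1$, a clipped estimator is thus optimal once its floor is placed at a quantile of order $(\epsilon/\delta)^2$. For large $M$, age weights improve the OPTICAST zero-forecast bound by a factor of order $M$. Under Eq. (4), no nonnegative weights improve it further.

**Comparison with stale reuse.** MIFA averages the latest gradient received from each client (Gu et al., 2021). It is the forecast–residual estimator with last-update forecasts and unit residual gain. Its dependence on average delay is familiar. We include a short proof so that both sides of the comparison use the same assumptions.

**Proposition 1 (Last-update reuse).** *Let $K=1$. Hold the model fixed until every client has reported, which takes at most $N\bar\tau$ rounds in expectation. Then run MIFA with step $1/(3L\bar\tau)$ for $\lceil6\bar\tau LD/\epsilon^2\rceil$ rounds. A uniformly chosen pre-round model from this run has expected squared gradient norm at most $\epsilon^2$.*

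**Corollary 1 (Separation).** *Under the assumptions of Theorem 1, suppose $M\ge C_0$. The worst-case number of forecast-free rounds needed for $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$, with $\hat\theta$ in the convex hull of the iterates, is*

$$\Theta\!\left(\frac{LD\,\delta}{\sqrt N\,p_1\,\epsilon^3}\right),$$

*with or without hindsight. If also $LD\ge N\epsilon^2$, last-update reuse is faster by a factor $\Omega(M/(p_1\bar\tau))$, including its expected warm-up.*

This follows from the three preceding results, because $k(C_0\epsilon)=k(\epsilon/4)=1$.

**An analytic example.** Let one client report with probability $1/N$ and all others with probability $1/2$. Then $\bar\tau\le3$, so reuse needs $O(N+LD/\epsilon^2)$ rounds. For $C_0\le M\le e^{N/8}/N$ and $LD\ge C\epsilon^2$, every forecast-free rule needs $\Omega(NM\,LD/\epsilon^2)$ rounds in the worst case. Relative to uniform participation at $1/2$, one rare client slows reweighting by a factor of order $N$. It changes the post-warm-up bound for reuse by only a constant.

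## 4 WHY HINDSIGHT DOES NOT HELP

Theorem 1 follows from a deterministic statement, which also applies to correlated or trace-based availability. Call clients $1,\dots,k(C_0\epsilon)$ *rare*. Call round $t$ *crowded* if $|S_t\cup\{1\}|>3N/4$. Among the first $T$ rounds, let $n_{\rm rare}$ count those containing a rare client, and let $n_{\rm crowd}$ count the crowded ones.

**Proposition 2 (Pathwise bound).** *Let $\epsilon\le\delta$ and $LD\ge C\epsilon^2$. There is an instance, whose client losses differ only by linear terms, such that the following holds for all reporting sets and all trajectories satisfying Eqs. (1)–(2). If some convex combination of $\theta^0,\dots,\theta^T$ has gradient norm below $2\epsilon$, then*

$$n_{\rm rare}\ge c\,\frac{LD}{\epsilon^2},\qquad \frac{n_{\rm rare}}{\max\{1,M\}}+n_{\rm crowd}\ge c\,\frac{LD}{\epsilon^2}. \tag{5}$$

The instance has a chain $x$, a position $z$, and a vector $y$ that records imbalance in the accumulated client weights. The chain advances only when $z$ is near its front and the imbalance is small. Gradient steps move $z$ forward inside a cone behind the front, and backward outside it.

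The server has two options. It can stay in the cone, but the imbalance then grows while the rare clients are absent, which limits progress between their reports. Alternatively, it can leave the cone with a long step. To return, it must give comparable weight to the clients missing from that step. Their gradients are evaluated outside the cone and undo the gain. Lemma 3 in Appendix A bounds every combination of these options.

## 5 DISCUSSION AND CONCLUSION

In this model, weighting and scale have a definite limit. Their worst-case cost is set by the rarest group that can affect the target accuracy. At high accuracy, this group is a single client, and the cost acquires an additional factor $M$. Stored updates avoid both effects without learning any forecast coefficients.

The lower bound does not cover negative weights, local drift beyond Eq. (2), or methods that apply earlier updates through momentum or buffering. The matching upper bound uses equal client weights, exact gradients, and known probabilities. The constants are large and the instance is adversarial, so the results do not predict the accuracy differences in the OPTICAST experiments.

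## A PROOF OF THE LOWER BOUND

### A.1 THE POPULATION LOSS

Let $\psi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Its derivative is Lipschitz, lies in $[0,3/2]$, and vanishes at $0$. Put $\iota(v)=\psi((v+1)/3)$, so that $\iota'\ge4/9$ on $[0,1]$.

The variables are $x\in\mathbb R^J$, $z\in\mathbb R$, and $y=(y_0,y_\perp)\in\mathbb R\times\mathbb R^N$. By convention, $x_j=1$ for $j\le0$ and $x_j=0$ for $j>J$. For $x\ge0$, the *front* is $m(x)=\max\{j:x_j>0\}$. Let $\Lambda_x:\mathbb R\to[0,1]$ linearly interpolate the values $\Lambda_x(j)=\psi(x_j)$, $j\in\mathbb Z$. Define

$$W(x,u)=\sum_{j=1}^J\psi(2-|u-j|)\,\iota(x_j)\,[\psi(x_{j-1})+\psi(x_{j+1})],$$

$$\phi(x,u,r)=\int_0^u\big(7-8\Lambda_x(v)\big)\,dv+r-\frac1{12}\psi(2-r)\,W(x,u),$$

$$\Phi(x,z,y)=\phi(x,u,r),\qquad r=\sqrt{1+\|y\|^2}-1,\qquad u=z+r .$$

**Lemma 1 (Properties of the loss).**

*(a) $\Phi$ is $\ell$-smooth for a universal constant $\ell\ge22$, and $\Phi(0)-\inf\Phi\le J+2$.*

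*(b) Everywhere, $\nabla_x\Phi\le0$ coordinatewise, $\|\nabla_y\Phi\|\le10$, and $-3/2\le\partial_z\Phi\le15/2$.*

*(c) If $x\ge0$ and $u\ge m(x)+1$, then $\partial_z\Phi\ge13/2$.*

*(d) If $x_j=0$ and $\partial_{x_j}\Phi\ne0$, then $r<2$, $|u-j|<2$, and at least one of $x_{j-1},x_{j+1}$ is positive.*

*(e) If $x\ge0$ and $x_J=0$, then $\|\nabla\Phi\|\ge1/54$.*

*Proof.* At most four terms of $W$ are nonzero, and at most two have a nonzero $u$-derivative. Hence $0\le W\le8$ and $|\partial_uW|\le6$. It follows that

$$|\partial_u\phi-(7-8\Lambda_x(u))|\le\tfrac12,\qquad 1\le\partial_r\phi\le2. \tag{6}$$

Also $\partial_z\Phi=\partial_u\phi$ and $\nabla_y\Phi=(\partial_u\phi+\partial_r\phi)\nabla r$, where $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1$.

For $1\le j\le J$, the $x_j$-derivative of the integral is

$$-8\psi'(x_j)\int_0^u(1-|v-j|)_+\,dv ,$$

and the last integral lies in $[0,1]$. Since $W$ is nondecreasing in each $x_j$, this proves (b). Part (c) follows from Eq. (6), because $\Lambda_x(u)=0$ there. At $x_j=0$, all terms containing $\psi'(x_j)$ vanish. Only the term containing $\iota'(x_j)$ remains, which gives (d).

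For (a), the gradient of $\phi$ is continuous and piecewise polynomial. On each piece, the Hessian entries are bounded by a universal constant. Row $x_j$ involves only $x_{j-1},x_j,x_{j+1},u,r$. Rows $u$ and $r$ involve only $u$, $r$, and those $x_j$ with $|u-j|\le3$. The absolute row sums, and hence the operator norm, are therefore bounded independently of $J$. Composition with $(x,z,y)\mapsto(x,u,r)$ preserves a universal bound, since $\partial_u\phi$, $\partial_r\phi$, $\nabla r$, and $\nabla^2r$ are bounded.

The integrand $7-8\Lambda_x(v)$ equals $-1$ for $v\le0$, is always at least $-1$, and equals $7$ for $v\ge J+1$. Thus $\Phi\ge-(J+1)-2/3$. Since $\Phi(0)\le0$, the gap bound follows.

For (e), first suppose $r\ge1$. Then $\|\nabla r\|\ge\sqrt3/2$. By Eq. (6), either $|\partial_z\Phi|\ge1/2$ or $\|\nabla_y\Phi\|\ge\sqrt3/4$.

Now suppose $r<1$. If $\Lambda_x(u)=1$ or $\Lambda_x(u)\le1/2$, Eq. (6) gives $|\partial_z\Phi|\ge1/2$. Otherwise, label two consecutive integers enclosing $u$ as $i,i'$, so that

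$$\psi(x_i)\le\Lambda_x(u)<1,\qquad \psi(x_{i'})\ge\Lambda_x(u)>\tfrac12 .$$

Then $i\ge1$ and $x_i\in[0,1)$. Since $x_J=0$, we have $i'\le J-1$, and so $i\le J$. All contributions to $\partial_{x_i}\Phi$ are nonpositive. The one containing $\iota'(x_i)$ is at most $-\frac1{12}\cdot\frac49\cdot\frac12=-\frac1{54}$. □

### A.2 CLIENT LOSSES AND SCALING

Set $\nu=M/160$ and $k=k(C_0\epsilon)=\min\{N,\lceil(160/\nu)^2\rceil\}$. Either $k=N$ or $\nu\sqrt k\ge160$. If $\nu\ge160$, then $k=1$. Define

$$\Phi_i=\Phi+\langle\zeta_i,y\rangle,\qquad
\zeta_i=\Big(\nu\sqrt k\,\big(\tfrac Nk\mathbf 1\{i\le k\}-1\big),\ \ \nu\sqrt N\,\big(e_i-\tfrac1N\mathbf 1\big)\Big).$$

These vectors sum to zero, and $N^{-1}\sum_i\|\zeta_i\|^2\le2\nu^2N$. Take $\theta^0=0$ and

$$f_i(\theta)=108\epsilon\lambda\,\Phi_i(\theta/\lambda),\qquad \lambda=\frac{108\ell\epsilon}L,\qquad J=\Big\lfloor\frac{LD}{108^2\ell\epsilon^2}\Big\rfloor-2 .$$

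Each $f_i$ is $L$-smooth, and the initial gap is at most $D$. The squared heterogeneity is at most $2(108/160)^2\delta^2\le\delta^2$. This is therefore a valid instance.

We now work in the coordinates $\theta/\lambda=(x,z,y)$. The change multiplies all weights and local step sizes by $L/\ell$, and we keep the notation $\rho_i^t$ for the rescaled weights. By Lemma 1(b), $x$ is nondecreasing along local and server trajectories, so $x\ge0$. By Lemma 1(e), $\|\nabla f\|\ge2\epsilon$ on the convex hull of the iterates until the front reaches $J$.

By Eq. (2), a reporter's first $K-1$ rescaled step sizes sum to at most $\epsilon/(\ell\delta)\le1/\ell$. Moreover, $\nu\sqrt N=\delta/(160\epsilon)$. Every $\zeta_i$ has $y_\perp$-component of norm at most $\nu\sqrt N$, and $\|\zeta_i\|\le\sqrt2\,\nu\sqrt N$ for $i>k$. Lemma 1(b) and $\ell\ge22$ now show that every point $(\tilde x,\tilde z,\tilde y)$ where client $i$ evaluates a gradient satisfies

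$$|\tilde z-z|\le\tfrac12,\qquad\|\tilde y_\perp-y_\perp\|\le\tfrac12,\qquad\text{and}\quad\|\tilde y-y\|\le\tfrac12\ \text{ if } i>k. \tag{7}$$

Here $(x,z,y)$ is the server state at the start of the round.

**Lemma 2 (Advancing rounds).** *Suppose a round starts at front $m$ and increases it. The increase is at most $7$. The starting state satisfies $|z-m|\le4$ and $\|y_\perp\|\le4$. If no rare client reports, it also satisfies $\|y\|\le4$.*

*Proof.* Some reporter makes a coordinate beyond $m$ positive. By Lemma 1(d), the first such coordinate is $m+1$. It is activated at a point with $0\le\tilde r<2$ and $|\tilde u-m-1|<2$. Thus $\|\tilde y\|<3$ and $|\tilde z-m|<3$. Eq. (7) gives the claimed state bounds, including $z<m+7/2$. Any coordinate $j$ activated during the round satisfies $j<\tilde z+4$ at its activation point. Hence $j<z+9/2<m+8$. □

### A.3 THE COST OF ONE STAGE

Let $t_0$ be the first advancing round. Given $t_j$, let $t_{j+1}$ be the first advancing round whose starting front exceeds that of $t_j$ by at least $9$. By Lemma 2, the excess is at most $15$. A *stage* consists of the rounds $t_j,\dots,t_{j+1}$, inclusive. Each round belongs to at most two stages. Reaching front $J$ requires an advancing round that starts at front at least $J-7$, and hence at least $\lfloor(J-7)/15\rfloor$ stages.

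**Lemma 3 (Reports per stage).** *Every stage contains a report from a rare client. If $\nu\ge160$ and the stage has no crowded round, client 1 reports at least $\nu/1040$ times in it.*

*Proof.* Let $a=t_j-1$ and $b=t_{j+1}-1$ index the starting states of the two boundary rounds. Their fronts $m$ and $m'$ satisfy $m'\ge m+9$. Lemma 2 gives $z^b-z^a\ge1$.

For states $s<t$, let $R$ denote the total weight applied in rounds $s+1,\dots,t$. Lemma 1(b) gives

$$z^t-z^s\le\tfrac32R. \tag{8}$$

If no rare client reports in these rounds, the definition of $\zeta_i$ also gives

$$y_0^t-y_0^s\ge(\nu\sqrt k-10)R. \tag{9}$$

The first claim is immediate if $k=N$. Otherwise, suppose that the stage has no rare report, and take $(s,t)=(a,b)$. Eq. (8) gives $R\ge2/3$, so Eq. (9) gives $y_0^b-y_0^a\ge100$. This contradicts $\|y^a\|,\|y^b\|\le4$.

For the second claim, $k=1$. Define the depth

$$d_t=m'+8-z^t .$$

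Lemma 2 gives $d_a\ge13$ and $4\le d_b\le12$. Call a state $t\in[a,b]$ *low* if $u^t\le m'+2$. Call it *marked* if it is low or is one of $a,b$. At a low state, $d_t\ge6+r^t\ge\|y^t\|$. At every marked state, $d_t>0$ and $d_t\ge\|y_\perp^t\|$.

We show that

$$d_s-d_t\le\frac8\nu(d_s+d_t) \tag{10}$$

holds for $s<t$ in each of two cases.

*Case 1: both states are low, and client 1 is absent in rounds $s+1,\dots,t$.* Eq. (9) gives $(\nu-10)R\le d_s+d_t$. Since $\nu\ge160$, Eq. (8) then gives Eq. (10).

*Case 2: $s$ and $t$ are consecutive marked states.* Put $U=S_{s+1}\cup\{1\}$, so that $|U|\le3N/4$. Let $R_U$ be the weight assigned to clients in $U$ over rounds $s+1,\dots,t$.

During these rounds, a client outside $U$ reports only from states that are not low. By Eq. (7), its evaluation points have $\tilde u\ge m'+1$. If it receives positive weight, those points have front at most $m'$, because every coordinate it activates is also activated at the server. Lemma 1(b)–(c) therefore gives

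$$d_s-d_t=z^t-z^s\le\tfrac32R_U-\tfrac{13}2(R-R_U)=8R_U-\tfrac{13}2R. \tag{11}$$

Next, sum the coordinates of $y_\perp^s-y_\perp^t$ indexed by $U$. The linear terms $\zeta_i$ contribute exactly $\nu\sqrt N\,(R_U-|U|R/N)$. The gradients of $\Phi$ contribute at most $10\sqrt N R$ in absolute value. The whole sum is at most $\sqrt N(d_s+d_t)$. Hence

$$R_U\le\frac34R+\frac{10R+d_s+d_t}{\nu}\le\frac{13}{16}R+\frac{d_s+d_t}\nu .$$

Substituting into Eq. (11) cancels the terms in $R$ and proves Eq. (10).

Now suppose client 1 reports $n$ times in rounds $a+1,\dots,b$. These reports split the states $a,\dots,b$ into $n+1$ intervals. Keep $a$, $b$, and the first and last low state of each interval that has one. At most $2n+4$ states are kept.

Consider two consecutive kept states. If a low state lies strictly between them, they are the first and last low states of one interval, and Case 1 applies. Otherwise, Case 2 applies. In either case, Eq. (10) implies $d_t\ge(1-16/\nu)d_s$. Multiplying these inequalities gives

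$$\frac{12}{13}\ge\frac{d_b}{d_a}\ge\Big(1-\frac{16}\nu\Big)^{2n+3}\ge1-\frac{16(2n+3)}\nu .$$

Thus $2n+3\ge\nu/208$. By the first claim, the stage contains at least $\max\{n,1\}\ge(2n+3)/5\ge\nu/1040$ reports from client 1. □

### A.4 FROM STAGES TO ROUNDS

*Proof of Proposition 2.* The front must reach $J$. When $LD\ge C\epsilon^2$, this requires at least a universal multiple of $LD/\epsilon^2$ stages. Every stage contains a round with a rare report. Every stage without a crowded round contains at least $\max\{1,M\}/166400$ such rounds: use the second claim of Lemma 3 if $\nu\ge160$, and the first otherwise. Each round belongs to at most two stages, so both inequalities in Eq. (5) follow. □

*Proof of Theorem 1.* Suppose first that $M<C_0$. Then

$$\mathbb E\,n_{\rm rare}\le T\min\{1,P(C_0\epsilon)\}\le\frac{2T}{1+1/P(C_0\epsilon)} .$$

For $T\le c\,\mathcal T(C_0\epsilon)$ and sufficiently small $c$, Markov's inequality shows that the first condition in Eq. (5) fails with probability at least $1/2$.

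If $M\ge C_0$, client 1 is the only rare client, and Eq. (4) forces $N\ge4$. By Hoeffding's inequality and Eq. (4), a round is crowded with probability at most

$$\exp\big(-2(N/4-1)^2/N\big)\le e^{1-N/8}\le e\,p_1/M .$$

Hence $\mathbb E[n_{\rm rare}/M+n_{\rm crowd}]\le4Tp_1/M$. Markov's inequality now shows that the second condition in Eq. (5) fails with probability at least $1/2$. Both failure events depend only on the reporting sets. □

## B PROOFS OF THE UPPER BOUNDS

Write $g=\nabla f(\theta)$. For any vector $v$ and any $\gamma>0$, smoothness gives

$$f(\theta-\gamma v)\le f(\theta)-\frac\gamma2\|g\|^2+\frac\gamma2\|v-g\|^2-\frac\gamma2(1-\gamma L)\|v\|^2. \tag{12}$$

### B.1 THE QUANTILE FLOOR

*Proof of Theorem 2 for $M\le1$.* Let $k=k(\epsilon/4)$ and condition on the current model. The step is $-\eta v$, where $v=N^{-1}\sum_{i\in S}\nabla f_i/q_i$. Only clients $i<k$ can be clipped, and $N^{-1}\sum_i\|\nabla f_i\|^2\le\|g\|^2+\delta^2$. Cauchy–Schwarz and $\epsilon\le\delta$ give

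$$\|\mathbb Ev-g\|^2\le\frac{k-1}N(\|g\|^2+\delta^2)\le\frac{\|g\|^2+\epsilon^2}{16}.$$

Independence of the reports gives

$$L\eta\operatorname{tr}\operatorname{Var}(v)\le L\eta\,\frac{\|g\|^2+\delta^2}{Np_k}\le\frac{\|g\|^2+\epsilon^2}8 .$$

Using smoothness and $\eta L\le1$, we obtain

$$
\begin{aligned}
\mathbb Ef(\theta-\eta v)&\le f(\theta)-\frac\eta2\|g\|^2+\frac\eta2\|\mathbb Ev-g\|^2+\frac{L\eta^2}2\operatorname{tr}\operatorname{Var}(v)\\
&\le f(\theta)-\frac\eta8\big(3\|g\|^2-\epsilon^2\big).
\end{aligned}
$$

Telescoping shows that $\lceil4D/(\eta\epsilon^2)\rceil$ rounds suffice. Finally, $k\le1+1/(16M^2)\le2/M^2$, so

$$\frac1{\eta L}\le1+\frac{8M^2}{p_k}\le1+\frac{16}{kp_k}\le1+\frac{16}{P(\epsilon/4)} .\qquad\square$$

### B.2 RESTARTED AGE WEIGHTS

*Proof of Theorem 2 for $M\ge1$.* Accepted reports are independent, with common probability $p=p_1$. Condition on the start of a block and call its model $\theta^0$. Put

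$$g=\nabla f(\theta^0),\qquad \xi_i=\nabla f_i(\theta^0)-g,\qquad \gamma=\eta B=\frac1{8L},\qquad V=\frac{\delta^2}{Np^2}.$$

Let $l_i^t$ be client $i$'s last accepted round in the block through round $t$, or $0$ if there is none. Its weight in round $t$ is $\eta(l_i^t-l_i^{t-1})/N$. Define

$$\bar l_t=\frac1N\sum_il_i^t,\qquad \omega_t=\bar l_t-\bar l_{t-1},\qquad X_t=\frac1N\sum_il_i^t\xi_i,\qquad Q=\sum_{t=1}^B\omega_t\|\theta^{t-1}-\theta^0\| .$$

Then $\omega_t\ge0$ and $\sum_t\omega_t\le B$. Replacing each gradient by its value at $\theta^0$ gives

$$\theta^t-\theta^0=-\eta\,(\bar l_tg+X_t+e_t),\qquad\|e_t\|\le LQ. \tag{13}$$

For fixed $t$, the ages $\tau_i=t-l_i^{t-1}$ are independent copies of a truncated geometric variable. They satisfy $\mathbb E\tau_i^n\le n!/p^n$ for $n=1,2,3$. Since $\sum_i\xi_i=0$,

$$X_{t-1}=-\frac1N\sum_i(\tau_i-\mathbb E\tau_i)\,\xi_i .$$

Taking $t=B+1$ gives $\mathbb E\|X_B\|^2\le2V$. Jensen's inequality also gives $\mathbb E(B-\bar l_B)^2\le2/p^2$.

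All cross terms in $\mathbb E[\tau_j\|X_{t-1}\|^2]$ vanish, because each contains an independent centered factor. For the diagonal terms,

$$\mathbb E[\tau_j(\tau_i-\mathbb E\tau_i)^2]\le\mathbb E\tau_i^3+(\mathbb E\tau_i)^3\le7/p^3 .$$

Given the past, $\omega_t$ has mean $pN^{-1}\sum_j\tau_j$. Therefore $\mathbb E[\omega_t\|X_{t-1}\|^2]\le7V$.

Eq. (13) implies

$$Q\le\eta\sum_t\omega_t\|\bar l_{t-1}g+X_{t-1}\|+\gamma LQ .$$

Absorbing the last term and applying Cauchy–Schwarz gives

$$\mathbb EQ^2\le8\eta^2B\,\mathbb E\sum_t\omega_t\big(B^2\|g\|^2+\|X_{t-1}\|^2\big)\le8\gamma^2\big(B^2\|g\|^2+7V\big).$$

Write $\theta^B=\theta^0-\gamma v$. The choice of $B$ ensures $pB\ge7$ and $V/B^2\le\epsilon^2/49$. By Eq. (13),

$$\mathbb E\|v-g\|^2\le3\left[\frac{2\|g\|^2}{(pB)^2}+\frac{2V}{B^2}+\frac18\Big(\|g\|^2+\frac{7V}{B^2}\Big)\right]\le\frac12\|g\|^2+\frac14\epsilon^2 .$$

By Eq. (12), the expected decrease over the block is at least $\frac\gamma4(\|g\|^2-\epsilon^2/2)$. Hence $\lceil64LD/\epsilon^2\rceil$ blocks suffice. Each has $\lceil7M/p_1\rceil$ rounds, and $P(\epsilon/4)=p_1$. □

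### B.3 LAST-UPDATE REUSE

*Proof of Proposition 1.* The warm-up is the maximum of $N$ geometric waiting times, so its mean is at most $\sum_i1/p_i=N\bar\tau$. Number the subsequent rounds from $1$. Let $v_t$ be the average cached gradient after the reports of round $t$, so that $\theta^t=\theta^{t-1}-\eta v_t$. Smoothness gives

$$\|v_t-\nabla f(\theta^{t-1})\|\le\frac{L\eta}N\sum_i\sum_{s<t}\mathbf 1\{i\notin S_{s+1}\cup\dots\cup S_t\}\,\|v_s\| .$$

Each indicator is independent of $v_s$ and has $L^2$ norm $(1-p_i)^{(t-s)/2}$. These norms sum over $t>s$ to at most $2/p_i$. Minkowski's inequality and Young's convolution inequality give

$$\sum_{t\le T}\mathbb E\|v_t-\nabla f(\theta^{t-1})\|^2\le(2L\eta\bar\tau)^2\sum_{t\le T}\mathbb E\|v_t\|^2=\frac49\sum_{t\le T}\mathbb E\|v_t\|^2 .$$

Since $1-\eta L\ge2/3$, the last term of Eq. (12) absorbs this error after summation. Therefore

$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(\theta^{t-1})\|^2\le\frac{2D}{\eta T}=\frac{6\bar\tau LD}T .\qquad\square$$
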